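# Limits of Closed-Form Convergence Analysis for the NIC Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The flow of the novel information criterion (NIC) extracts the $r$-dimensional principal subspace of a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n\ge0$. Liu, Yan, Sreeram, and Teo described part of its convergence domain and conjectured that a rank test describes all of it. This paper shows that, whenever $\lambda_1>\lambda_r$ and $\lambda_{r+1}>0$, no finite test built from differentially algebraic functions is correct near any initial point at which extraction fails. Such functions include all analytic compositions of algebraic, elementary, Bessel, and elliptic functions. For the remaining spectra, the rank test is correct. Under the same two inequalities, the solution is not a differentially algebraic function of its initial value. If also $n\ge r+2$, the obstruction to finite tests persists for orthonormal initial weights, for all but countably many values of $\lambda_n$.**

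***Index Terms*—Convergence domain, differential transcendence, gamma function, novel information criterion, stable manifold.**

## I. INTRODUCTION

Learning rules for principal subspace analysis are commonly studied through their averaged flows. The best understood is the Oja flow, which reduces to a Riccati equation. Its explicit solution leads to a rank test for convergence [3], [4], and this analysis has recently been extended to nonsymmetric matrices [5].

Miao and Hua [2] introduced the novel information criterion (NIC) to obtain faster learning. Liu, Yan, Sreeram, and Teo [1] proved that its flow exists for all positive time, and that a trajectory approaching the principal subspace converges exponentially to a point. They gave one sufficient and one necessary condition for this to happen. They also conjectured that the rank test is the exact condition, and proposed further analysis along the lines of the Oja flow. Hua and Chen [6] later studied the discrete algorithm. We know of no published exact description of the convergence domain of the flow.

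This paper shows that the conditions of [1] cannot be completed to an exact closed-form test, unless the principal eigenvalues are all equal or the other eigenvalues all vanish. Here "closed form" means built from finitely many differentially algebraic functions. The result therefore excludes, along with the rank test, polynomial tests of every degree, tests on singular values or principal angles, and tests using exponentials and logarithms.

The proof constructs a family of boundary points at which a tangent direction of the boundary can be computed exactly. The direction is a ratio of hypergeometric functions whose *parameters* depend on the initial weights. A limit of this ratio is a quotient of gamma functions, to which an extension [8] of Hölder's theorem [7] applies. Finding an obstruction in the linearization along an explicit solution is an idea from the nonintegrability theory of Ziglin and Morales-Ruiz–Ramis [9]. Asking whether a stability problem admits any algebraic criterion goes back to Arnold [10].

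Section II fixes notation and formulates the problem. Section III supplies the tools on differentially algebraic functions. Section IV proves the main results, and Section V discusses them. The Appendix treats the stable manifolds.

## II. PRELIMINARIES

### A. Notations and Acronyms

| | |
|---|---|
| $\langle X,Y\rangle$ | Inner product $\operatorname{tr}(X^{\mathrm T}Y)$. |
| $e_k$ | The $k$th standard basis vector of $\mathbb R^r$. |
| $\mathrm{St}$ | Stiefel manifold $\{W\in\mathbb R^{n\times r}:W^{\mathrm T}W=I_r\}$. |
| $\Gamma,\ \mathrm B,\ {}_2F_1$ | Gamma, beta, and Gauss hypergeometric functions. |
| DA | Differentially algebraic. |
| NIC | Novel information criterion. |

### B. Problem Formulation

Let $R$ be a real symmetric matrix with orthonormal eigenvectors $u_1,\dots,u_n$ and eigenvalues

$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n\ge0. \tag{1}$$

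For $W\in\mathbb R^{n\times r}$, write $S=W^{\mathrm T}RW$. On $\mathcal D=\{W:S>0\}$, the criterion and its negative gradient flow are

$$J(W)=\tfrac12\left[\operatorname{tr}(W^{\mathrm T}W)-\log\det S\right],\qquad \dot W=RWS^{-1}-W. \tag{2}$$

We use three facts from [1, Lemmas 4.1, 4.3, and Th. 4.1]. The sublevel sets of $J$ are compact. The solution from any $W_0\in\mathcal D$ exists for all $t\ge0$. It satisfies

$$W^{\mathrm T}(t)W(t)-I_r=e^{-2t}(W_0^{\mathrm T}W_0-I_r). \tag{3}$$

Thus every trajectory approaches a connected set of equilibria, and $\mathcal D_o=\mathcal D\cap\mathrm{St}$ is invariant. Throughout, $\mathcal Y$ denotes either $\mathcal D$ or $\mathcal D_o$.

Put $U_r=[u_1,\dots,u_r]$ and $\mathcal M=\{U_rQ:Q^{\mathrm T}Q=I_r\}$. The *convergence domain* $\mathcal B$ consists of the initial points whose trajectories approach $\mathcal M$. The *failure set* is $\mathcal N=\mathcal D\setminus\mathcal B$.

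By [1, Cor. 4.2], a point $W_0\in\mathcal D$ belongs to $\mathcal B$ if its range is that of $U_r$. It belongs to $\mathcal N$ if $u_i^{\mathrm T}W_0=0$ for some $i\le r$. The conjecture of [1] is

$$\mathcal N=\{W_0\in\mathcal D:\det(U_r^{\mathrm T}W_0)=0\}. \tag{4}$$

For the Oja flow $\dot W=RW-WS$, the corresponding analysis rests on the formula [3], [5]

$$W(t)W^{\mathrm T}(t)=e^{Rt}W_0W_0^{\mathrm T}\left[I_n+(e^{2Rt}-I_n)W_0W_0^{\mathrm T}\right]^{-1}e^{Rt}. \tag{5}$$

We ask whether the NIC flow has any closed-form substitute for (4) or (5). The matrix $R$ is fixed, so the constants in a formula may depend on it arbitrarily.

## III. DIFFERENTIALLY ALGEBRAIC FUNCTIONS

This section makes "closed form" precise. Background can be found in [11] and [12].

*Definition 3.1:* A real-analytic function on a connected open subset of $\mathbb R^N$ is *differentially algebraic* (DA) if the algebra generated by it and all its partial derivatives has finite transcendence degree over $\mathbb R$. A map is DA if its entries are.

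In one variable, this means that the function solves a nontrivial polynomial differential equation. Two observations will be used repeatedly.

- (P1) A polynomial relation among analytic functions on a connected manifold holds everywhere if it holds on a nonempty open subset.
- (P2) A polynomial relation survives composition with an analytic map, so composition cannot increase transcendence degree.

By (P2) and the chain rule, DA functions are closed under arithmetic operations, differentiation, and composition, wherever the results are defined.

*Definition 3.2:* A *DA test* on a connected open set $\mathcal U$ is a finite Boolean combination of conditions $F_j>0$ and $F_j=0$, with each $F_j$ DA on $\mathcal U$.

Every semialgebraic condition is a DA test. By the Tarski–Seidenberg theorem, this includes bounds on ranks, singular values, and principal angles, as well as feasibility of polynomial matrix inequalities.

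*Lemma 3.1 [8, Cor. 3.4]:* Let $\Phi\not\equiv0$ be meromorphic on $\mathbb C$, with $\Phi(b+1)=q(b)\Phi(b)$ for a rational function $q$. If $\Phi$ solves a nontrivial polynomial differential equation, then $q(b)=cf(b+1)/f(b)$ for a constant $c$ and a rational function $f$.

Such a $q$ has equally many zeros and poles at the integers, counted with multiplicity.

The next lemma carries information from any open piece of a hypersurface to any explicit family lying in it.

*Lemma 3.2:* Let $\mathcal X$ be a connected embedded analytic hypersurface of $\mathcal Y$, and let $P(W)$ be the orthogonal projector of $\mathbb R^{n\times r}$ onto $T_W\mathcal X$. Let $F$ be DA on $\mathcal U\subset\mathcal D$, where $\mathcal U\cap\mathcal Y$ is connected. Suppose that $F$ vanishes on a nonempty open subset $\mathcal X'$ of $\mathcal X$, but not on all of $\mathcal U\cap\mathcal Y$. Then $P\circ\omega$ is DA for every DA map $\omega$ with values in $\mathcal X$.

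*Proof:* Identify $\mathbb R^{n\times r}$ with $\mathbb R^{nr}$. The tangent projector $\Pi$ of $\mathcal Y$ is polynomial in $W$. It is the identity for $\mathcal D$, and $X\mapsto X-\frac12W(W^{\mathrm T}X+X^{\mathrm T}W)$ for $\mathcal D_o$. The vector fields $d_i=\sum_j\Pi_{ij}\partial_j$ span the tangent spaces of $\mathcal Y$.

By analyticity, some iterated $d$-derivative of $F$ is not identically zero on $\mathcal X'$. Choose one of least order and write it as $d_iF_1$. Then $F_1$ is DA and vanishes on $\mathcal X'$, while $\nu=\Pi\nabla F_1$ is nonzero at some point of $\mathcal X'$. Near that point, $P$ is the restriction of the DA map

$$\hat P=\Pi-\nu\nu^{\mathrm T}/\|\nu\|^2.$$

The fields $\delta_i=\sum_jP_{ij}\partial_j$ are analytic and tangent on all of $\mathcal X$. Let $\mathcal A$ be the algebra generated by the entries of $P$ and their iterated $\delta$-derivatives. Near the chosen point, its elements are restrictions of polynomials in $\hat P$ and its derivatives. By (P2) and (P1), $\mathcal A$ has finite transcendence degree.

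For $f\in\mathcal A$,

$$\partial_k(f\circ\omega)=\sum_i(\partial_k\omega_i)\,\big((\delta_if)\circ\omega\big).$$

All derivatives of $P\circ\omega$ therefore lie in the algebra generated by $\mathcal A\circ\omega$ and the derivatives of $\omega$. This algebra has finite transcendence degree. □

## IV. NIC FLOW CONVERGENCE DOMAIN ANALYSIS

In Sections IV-A and IV-B, we assume

$$\lambda_1>\lambda_r\quad\text{and}\quad\lambda_{r+1}>0. \tag{6}$$

In particular, $r\ge2$. Repeated eigenvalues are allowed.

### A. Structure of the Failure Set

Let $\mathcal G$ be the compact group of maps $W\mapsto LWQ$, where $L$ and $Q$ are orthogonal and $LR=RL$. These maps preserve $\mathcal Y$ and commute with the flow. For a set $\mathcal I$ of $r$ indices of positive eigenvalues, let $U_{\mathcal I}$ have columns $u_j$, $j\in\mathcal I$. The *index* of an equilibrium is the number of positive eigenvalues of the Jacobian of the flow there.

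*Lemma 4.1:* The equilibria in $\mathcal Y$ are the $\mathcal G$-orbits of the matrices $U_{\mathcal I}$. At each equilibrium, the kernel of the Jacobian is the tangent space of its orbit. The only orbit of index zero is $\mathcal M$. The only orbit of index one is the orbit $\mathcal E$ of $[u_1,\dots,u_{r-1},u_{r+1}]$.

*Proof:* The equation $RW=WS$ holds exactly when $W^{\mathrm T}W=I_r$ and the range of $W$ is $R$-invariant. This gives the first assertion.

At $U_{\mathcal I}$, the Jacobian acts by

$$U_{\mathcal I}A\mapsto-U_{\mathcal I}(A+A^{\mathrm T}),\qquad u_ie_k^{\mathrm T}\mapsto(\lambda_i/\lambda_j-1)u_ie_k^{\mathrm T},$$

where $i\notin\mathcal I$ and $u_j$ is the $k$th column of $U_{\mathcal I}$. Its kernel is spanned by the directions with $A$ skew-symmetric and those with $\lambda_i=\lambda_j$. These span the tangent space of the orbit. Restriction to $\mathrm{St}$ removes only the directions with $A$ symmetric.

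The index is thus the number of pairs $i\notin\mathcal I$, $j\in\mathcal I$ with $\lambda_i>\lambda_j$. If $m$ elements of $\mathcal I$ exceed $r$, the index is at least $m^2$. Index one therefore requires exchanging a single $i\le r$ for a single $j>r$. There is no further pair exactly when $\lambda_i=\lambda_r$ and $\lambda_j=\lambda_{r+1}$. □

Let $\mathcal C$ be an orbit of equilibria, or a connected component of one. Denote by $\mathcal S(\mathcal C)$ the set of points of $\mathcal Y$ whose trajectories approach $\mathcal C$, and put $\mathcal S=\mathcal S(\mathcal E)$. The following form of the stable manifold theorem is proved in the Appendix.

*Lemma 4.2:*

i) The set $\mathcal S(\mathcal C)$ is an embedded analytic submanifold of $\mathcal Y$ whose codimension is the index of $\mathcal C$. Along $\mathcal C$, its normal space in $\mathcal Y$ is the unstable subspace of the Jacobian. Each trajectory in it converges to a point.

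ii) Along such a trajectory, every solution of the linearized flow that starts tangent to $\mathcal S(\mathcal C)$ is bounded.

iii) Suppose $n\ge r+2$, and regard $\lambda_n\in[0,\lambda_{r+1})$ as a parameter. Near each point of $\mathcal E$ and each parameter value, $\mathcal S$ is the graph of a function jointly analytic in its arguments and in $\lambda_n$.

It follows that $\mathcal B$ is open and $\mathcal N$ has measure zero. Hence $\mathcal N$ is the boundary of $\mathcal B$ in $\mathcal D$.

*Lemma 4.3:* The hypersurface $\mathcal S$ is dense in $\mathcal N\cap\mathcal Y$.

*Proof:* Split $\mathcal B\cap\mathcal Y$ into $\mathcal B_+$ and $\mathcal B_-$ according to the sign of $\det(U_r^{\mathrm T}W(\infty))$. Both sets are open in $\mathcal Y$ by Lemma 4.2. Let $\mathcal V$ be a connected open neighborhood in $\mathcal Y$ of a point $W_0\in\mathcal N\cap\mathcal Y$. By symmetry, assume $W(t)\to U_{\mathcal I}$ with $\mathcal I\ne\{1,\dots,r\}$.

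Pair each $j\in\mathcal I$, $j>r$, with a different $i\notin\mathcal I$, $i\le r$. Replace the column $u_j$ by $w=u_j\cos\phi+u_i\sin\phi$. The columns lie in mutually orthogonal invariant subspaces, so they evolve separately, with

$$\dot\phi=\frac{(\lambda_i-\lambda_j)\sin\phi\cos\phi}{w^{\mathrm T}Rw}.$$

Taking $0<|\phi|<\pi/2$ for every pair gives a trajectory from $U_{\mathcal I}$ to $\mathcal M$. Reversing one angle reverses the sign of the limiting determinant. Thus each of $\mathcal B_\pm$ contains a trajectory issuing from $U_{\mathcal I}$.

The orbit of $U_{\mathcal I}$ is a center manifold consisting of equilibria. By the reduction theorem stated in the Appendix, the flow near $U_{\mathcal I}$ is topologically equivalent to

$$\dot c=0,\qquad\dot x=-x,\qquad\dot y=y.$$

A late point $W(t_1)$ has coordinates $(0,x_0,0)$. An early point of either connecting trajectory has coordinates $(0,0,y_0)$. The trajectory through $(0,x_0,e^{-s}y_0)$ later passes through $(0,e^{-s}x_0,y_0)$. For large $s$, the first of these points lies in the time-$t_1$ image of $\mathcal V$, and the second lies in the chosen set $\mathcal B_\pm$. Hence $\mathcal V$ meets both $\mathcal B_+$ and $\mathcal B_-$.

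Join these two sets by a path in $\mathcal V$. By general position, the path can be chosen to avoid the finitely many stable manifolds of codimension at least two. It cannot stay in the disjoint open sets $\mathcal B_\pm$, so it meets $\mathcal S$. □

### B. An Explicit Family of Boundary Points

Set

$$\alpha=\frac12\Big(1-\frac{\lambda_r}{\lambda_1}\Big),\qquad\beta=\frac12\Big(\frac{\lambda_r}{\lambda_{r+1}}-1\Big),\qquad\gamma=\alpha+\beta.$$

Then $0<\alpha<1/2$ and $\beta>0$. For $0<b<\gamma$, put

$$a=\gamma-b,\qquad v=(v_1,v_2)=\Big(\sqrt{a/\gamma},\sqrt{b/\gamma}\Big),\qquad\Theta=\begin{bmatrix}v_1&v_2\\-v_2&v_1\end{bmatrix}.$$

For $g_1,g_2>0$, define the DA map

$$\omega(b,g_1,g_2)=\Big[\,[u_1,u_{r+1}]\,\Theta\operatorname{diag}(\sqrt{g_1},\sqrt{g_2}),\ u_2,\dots,u_{r-1}\Big]. \tag{7}$$

The range of this matrix is $R$-invariant, so $RWS^{-1}=W(W^{\mathrm T}W)^{-1}$ there. Its trajectory is therefore $\omega(b,g_1(t),g_2(t))$, where

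$$g_k(t)=\frac{g_k+\tau}{1+\tau},\qquad\tau=e^{2t}-1.$$

The limit lies in $\mathcal E$, so the whole family lies in $\mathcal S$.

Let $E_k=u_re_k^{\mathrm T}$ for $k=1,2$. With $\ell=\tau+\xi g_1+(1-\xi)g_2$, define

$$K_1(\tau)=\int_0^1\xi^{a}(1-\xi)^{b-1}\ell^{-\alpha}d\xi,\qquad K_2(\tau)=\int_0^1\xi^{a-1}(1-\xi)^{b}\ell^{-\alpha}d\xi, \tag{8}$$

and put $z^*(\tau)=(K_1/v_1,K_2/v_2)$.

*Lemma 4.4:* Let $\mathcal Y=\mathcal D$. The matrix $z_1\sqrt{g_1}E_1+z_2\sqrt{g_2}E_2$ is tangent to $\mathcal S$ at $\omega(b,g_1,g_2)$ if and only if $(z_1,z_2)$ is a multiple of $z^*(0)$.

*Proof:* Since $u_r^{\mathrm T}RW(t)=0$, a perturbation $u_rx$, with $x$ a row vector, does not change $S$ to first order. It obeys

$$\dot x=x(\lambda_rS^{-1}-I_r),$$

which is the row equation used in [1, Lemma 4.7]. The matrix $S$ is block diagonal. With $G=\operatorname{diag}(g_1(t),g_2(t))$, its leading block is $G^{1/2}\Theta^{\mathrm T}\operatorname{diag}(\lambda_1,\lambda_{r+1})\Theta G^{1/2}$.

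Substitute $x=(zG^{1/2},0)$ and use $\frac{d}{dt}G^{1/2}=G^{-1/2}-G^{1/2}$. This gives $\dot z=-2zDG^{-1}$, where

$$D=\Theta^{\mathrm T}\operatorname{diag}(\alpha,-\beta)\Theta=\gamma v^{\mathrm T}v-\beta I_2.$$

In the variable $\tau$, the system becomes

$$(\tau+g_k)\frac{dz_k}{d\tau}=\beta z_k-\gamma v_k(v_1z_1+v_2z_2),\qquad k=1,2. \tag{9}$$

We have $\tau+g_1=\ell+(1-\xi)\partial_\xi\ell$ and $\tau+g_2=\ell-\xi\partial_\xi\ell$. Integration by parts gives

$$\int_0^1\xi^a(1-\xi)^b\,\partial_\xi(\ell^{-\alpha})\,d\xi=bK_1-aK_2.$$

Consequently,

$$\begin{aligned}(\tau+g_1)K_1'&=-\alpha K_1+bK_1-aK_2=\beta K_1-a(K_1+K_2),\\(\tau+g_2)K_2'&=-\alpha K_2-bK_1+aK_2=\beta K_2-b(K_1+K_2).\end{aligned}$$

Thus $z^*$ solves (9), and $z^*=O(\tau^{-\alpha})$.

The Wronskian of two independent solutions of (9) is a nonzero multiple of

$$(\tau+g_1)^{\beta-a}(\tau+g_2)^{\beta-b}\sim\tau^{\beta-\alpha}.$$

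Every solution independent of $z^*$ therefore grows at least like $\tau^\beta$. By Lemma 4.2 ii), its initial value is not tangent to $\mathcal S$. The tangent hyperplane meets $\operatorname{span}(E_1,E_2)$ in at least a line, which must be the stated one. □

Now take $g_1=g$ and $g_2=1$. Euler's integral formula gives

$$h(b,g):=\frac{K_2(0)}{K_1(0)}=\frac ba\cdot\frac{{}_2F_1(\alpha,a;\gamma+1;1-g)}{{}_2F_1(\alpha,a+1;\gamma+1;1-g)}. \tag{10}$$

For comparison, the hypersurface in (4) would give $h=b/a$.

The function $h$ can be read from the tangent projector $P$ of $\mathcal S$ at $\omega(b,g,1)$. Let $\nu$ be a unit normal, and put $\nu_k=\langle\nu,E_k\rangle$. Lemma 4.4 gives $\nu_2\ne0$ and $\sqrt g\,z_1^*(0)\nu_1+z_2^*(0)\nu_2=0$. Hence

$$h(b,g)=-\sqrt{\frac{gb}{a}}\;\frac{\langle E_1,E_2-PE_2\rangle}{\langle E_2,E_2-PE_2\rangle}. \tag{11}$$

*Lemma 4.5:* Put $H(b,g)=g^{b-\alpha}h(b,g)$. The functions $H,\partial_bH,\partial_b^2H,\dots$ are algebraically independent over $\mathbb R$ on every nonempty open subset of $(0,\gamma)\times(0,\infty)$. In particular, $h$ is not DA.

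*Proof:* By (P1), a polynomial relation would hold for all $(b,g)$. We let $g\downarrow0$, allowing complex $b$ in the strip $0<\operatorname{Re}b<\alpha$.

Since $\ell\ge1-\xi$, dominated convergence gives

$$K_2(0)\to\mathrm B(\gamma-b,\,b+1-\alpha).$$

In $K_1$, substitute $1-\xi=gs$. Then

$$g^{\alpha-b}K_1(0)=\int_0^{1/g}(1-gs)^as^{b-1}\big(1+(1-g)s\big)^{-\alpha}ds\to\mathrm B(b,\alpha-b).$$

For $g\le1/2$, the integrand is dominated by $s^{\operatorname{Re}b-1}(1+s/2)^{-\alpha}$. Both limits are locally uniform in the strip, and the second has no zeros there. Hence $H$ converges, with all its $b$-derivatives, to

$$\Phi(b)=\frac{\Gamma(\alpha)}{\Gamma(\beta+1)}\cdot\frac{\Gamma(\gamma-b)\,\Gamma(b+1-\alpha)}{\Gamma(b)\,\Gamma(\alpha-b)}. \tag{12}$$

The relation has constant coefficients, so it passes to $\Phi$. However,

$$\frac{\Phi(b+1)}{\Phi(b)}=\frac{(b+1-\alpha)^2}{b\,(b+1-\gamma)}.$$

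Since $0<\alpha<1/2$, this function has a pole at zero and no zero at any integer. This contradicts Lemma 3.1. The last assertion follows because $g^{b-\alpha}$ is DA. □

*Example:* For $R=\operatorname{diag}(3,2,1)$ and $r=2$, the function (12) is a constant multiple of

$$\frac{\Gamma(2/3-b)\,\Gamma(b+5/6)}{\Gamma(b)\,\Gamma(1/6-b)}.$$

### C. Main Results

*Theorem 4.1:* Let $R$ satisfy (1).

i) If $\lambda_1=\lambda_r$ or $\lambda_{r+1}=0$, then (4) holds.

ii) Otherwise, let $\mathcal U\subset\mathcal D$ be any connected open set that meets $\mathcal N$. Every DA function on $\mathcal U$ that vanishes on $\mathcal N\cap\mathcal U$ is identically zero.

*Proof:* i) Put $W_1=U_r^{\mathrm T}W$. An equilibrium lies in $\mathcal M$ exactly when $\det W_1\ne0$. If $\lambda_{r+1}=0$, then $\det W_1\ne0$ throughout $\mathcal D$, so both sides of (4) are empty.

If $\lambda_1=\lambda_r$, then $\dot W_1=W_1(\lambda_1S^{-1}-I_r)$, and

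$$\det W_1(t)=\det W_1(0)\exp\int_0^t\operatorname{tr}(\lambda_1S^{-1}-I_r)\,ds.$$

Since $S\le\lambda_1W^{\mathrm T}W$, identity (3) bounds the integrand below by $-Ce^{-2s}$ for some constant $C$. Thus $\det W_1$ is either identically zero or bounded away from zero. This proves (4).

ii) Take $\mathcal Y=\mathcal D$. By Lemma 4.3, $\mathcal U$ meets $\mathcal S$. Every component of $\mathcal S$ meets $\mathcal E$, because a trajectory together with its limit is connected. The group $\mathcal G$ is transitive on $\mathcal E$ and acts linearly, so it preserves the class of DA functions. We may therefore assume that $\mathcal U$ meets the component $\mathcal X$ of $\mathcal S$ containing the family (7).

If a nonzero DA function vanished on $\mathcal N\cap\mathcal U$, Lemma 3.2 would make $P\circ\omega$ DA. By (11), $h$ would be DA, contrary to Lemma 4.5. □

*Corollary 4.1:* Assume (6), and let $\mathcal U$ be as in Theorem 4.1 ii). Every DA test on $\mathcal U$ either accepts a point of $\mathcal N$ or rejects a nonempty open subset of $\mathcal B$.

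*Proof:* Discard the functions of the test that are identically zero. By Theorem 4.1, the product of the others is nonzero at some point of $\mathcal N\cap\mathcal U$. The verdict is constant on a ball around that point, and $\mathcal B$ is open and dense in the ball. □

Under (6), these results limit improvements of [1, Cor. 4.2] in three ways.

1) No DA test is exact, even in a small neighborhood of one failure point.
2) Every DA test on such a neighborhood that is sufficient for convergence misses a set of convergent points of positive volume.
3) Although almost every initial point converges, there is no nonzero DA function $F$ on $\mathcal D$ for which $F(W_0)\ne0$ guarantees convergence.

Restricting attention to orthonormal weights does not remove the obstruction in general.

*Theorem 4.2:* Let $n\ge r+2$. Fix the eigenvectors and $\lambda_1,\dots,\lambda_{n-1}$, subject to (1) and (6). There is an at most countable set $\Xi\subset(0,\lambda_{n-1}]$ such that the following holds for every $\lambda_n\in[0,\lambda_{n-1}]\setminus\Xi$.

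Let $F$ be DA on $\mathcal U\subset\mathcal D$, where $\mathcal U\cap\mathrm{St}$ is connected and meets $\mathcal N$. If $F$ vanishes on $\mathcal N\cap\mathcal U\cap\mathrm{St}$, then it vanishes on $\mathcal U\cap\mathrm{St}$. Consequently, Corollary 4.1 holds relative to $\mathrm{St}$.

*Proof:* Take $\mathcal Y=\mathcal D_o$ and write $\mu=\lambda_n$. Fix $\mu_1\in[0,\lambda_{n-1}]$ with $\mu_1<\lambda_{r+1}$, and let $0\le\mu\le\mu_1$. For $\mu_1/\lambda_{r+1}<g<1$, consider the orthonormal matrices

$$\tilde\omega(b,g)=\omega(b,g,1)+\sqrt{1-g}\;u_ne_1^{\mathrm T}.$$

Along their trajectories, the first two columns $V$ stay in $\operatorname{span}(u_1,u_{r+1},u_n)$, and the other columns do not move. The quantity $\det(V^{\mathrm T}RV)$ is nondecreasing, and initially it is at least $g\lambda_1\lambda_{r+1}>\lambda_1\mu$. The limiting range of $V$ is therefore spanned by $u_1$ and $u_{r+1}$. Thus $\tilde\omega(b,g)\in\mathcal S$.

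At $\omega(\gamma/2,1,1)\in\mathcal E$, a unit normal of $\mathcal S$ is $-v_2E_1+v_1E_2$, so the denominator in (11) is nonzero. By Lemma 4.2 iii) and compactness of $[0,\mu_1]$, there is a rectangle

$$\Omega=\{(b,g):|b-\gamma/2|<\varepsilon,\ 1-\varepsilon<g<1\}$$

such that the right side of (11), evaluated at $\tilde\omega(b,g)$, is jointly analytic on $\Omega\times[0,\mu_1]$. Call it $h_\mu(b,g)$, and put $H_\mu=g^{b-\alpha}h_\mu$.

When $\mu=0$, the $u_n$-component of $W$ enters neither $RW$ nor $S$. The linearized equation on $\operatorname{span}(E_1,E_2)$, which is tangent to $\mathrm{St}$, is then again (9). The proof of Lemma 4.4 shows that $H_0=H$.

Fix $m$, and list the monomials of degree at most $m$ in $H_\mu,\partial_bH_\mu,\dots,\partial_b^mH_\mu$. At $\mu=0$, they are linearly independent on $\Omega$ by Lemma 4.5. Choose equally many points of $\Omega$ at which their evaluation matrix is nonsingular. Its determinant is analytic in $\mu$ and nonzero at $\mu=0$, so it has finitely many zeros in $[0,\mu_1]$.

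Let $\Xi$ collect these zeros, over all $m$ and a sequence of intervals $[0,\mu_1]$ exhausting the allowed range. Add $\lambda_{r+1}$ if it equals $\lambda_{n-1}$. For $\mu\notin\Xi$, the function $h_\mu$ is not DA. The proofs of Theorem 4.1 ii) and Corollary 4.1 now apply on $\mathcal D_o$, with $\tilde\omega$ in place of $\omega$. □

*Remark 4.1:* Exceptional values can occur. Suppose $\lambda_{r+1}=\lambda_n=\mu>0$ and $W\in\mathrm{St}$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $A=\Lambda-\mu I_r$. Then $S=W_1^{\mathrm T}AW_1+\mu I_r$, so

$$\dot W_1=\left[\Lambda(W_1W_1^{\mathrm T}A+\mu I_r)^{-1}-I_r\right]W_1.$$

The bracket has nonnegative trace, because $A^{1/2}W_1W_1^{\mathrm T}A^{1/2}+\mu I_r\le\Lambda$. As in Theorem 4.1 i), the rank test is then correct on $\mathrm{St}$.

The last theorem shows that, under (6), formula (5) has no closed-form counterpart.

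*Theorem 4.3:* Assume (6), and fix $t_0>0$. The map $W_0\mapsto W(t_0)W^{\mathrm T}(t_0)$ is not DA on any nonempty connected open subset of $\mathcal D$. The same is therefore true of $W_0\mapsto W(t_0)$.

*Proof:* Suppose the first map is DA on such a subset. Since $\operatorname{rank}R>r$, the set $\mathcal D$ is connected. By (P1), the map is DA on all of $\mathcal D$.

Write the solutions of (9) as $z(\tau)=z(0)Z(\tau;g_1,g_2)$, and put $\tau_0=e^{2t_0}-1$. Differentiate the map at $\omega(b,g_1,g_2)$ in the direction $\sum_kz_k(0)\sqrt{g_k}E_k$. Multiplying the result by $u_r^{\mathrm T}$ on the left and $[u_1,u_{r+1}]\Theta$ on the right gives $z(\tau_0)G(t_0)$. Hence $Z(\tau_0;g_1,g_2)$ is DA in $(b,g_1,g_2)$.

Equation (9) is unchanged by a common scaling of $\tau,g_1,g_2$. Therefore

$$Z(\tau):=Z(\tau;g,1)=Z(\tau_0;\,g\tau_0/\tau,\,\tau_0/\tau)$$

is DA in $(b,g,\tau)$. So is the row vector $y=\tau^{-\alpha}vZ(\tau)^{-1}$.

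The following estimates are uniform for $1\le g\le2$ and $b$ in a small complex disk around $\gamma/2$. The matrix $\Theta Z^{-1}$ solves a linear equation with coefficient matrix

$$\frac{\operatorname{diag}(\alpha,-\beta)}{1+\tau}+O\big((1+\tau)^{-2}\big).$$

Gronwall's inequality, applied to the squared norm, gives $\|Z^{-1}\|=O(\tau^\alpha)$. From (8),

$$z^*(\tau)=\mathrm B(a,b)\tau^{-\alpha}v+O(\tau^{-\alpha-1}).$$

Multiplication by $Z^{-1}$ yields $z^*(0)=\mathrm B(a,b)\,y+O(1/\tau)$.

Thus $g^{b-\alpha}v_2y_2/(v_1y_1)$ is defined and DA for large $\tau$. As $\tau\to\infty$, it converges to $H$ with all its $b$-derivatives. A polynomial relation among these derivatives passes to $H$, contradicting Lemma 4.5. □

## V. DISCUSSIONS AND CONCLUSIONS

For a covariance matrix with a gap after its $r$th eigenvalue, the results delimit the analysis begun in [1] as follows.

i) If $\lambda_1=\lambda_r$ or $\lambda_{r+1}=0$, one determinant describes the convergence domain.

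ii) For every other spectrum, no DA test describes the domain near any failure point, and the solution is not DA in its initial value.

iii) For the spectra in ii) with $n\ge r+2$, the obstruction to DA tests remains for orthonormal weights, apart from at most countably many positive values of $\lambda_n$.

These statements concern exact descriptions. They do not exclude numerical approximation, probabilistic guarantees, or formulas using limits or functions that are not DA, such as $\Gamma$ itself.

Theorem 4.2 does not identify its exceptional set. Remark 4.1 suggests the following statement, which is not proved here.

**Conjecture:** Under (1) and (6), the conclusion of Theorem 4.2 holds whenever $\lambda_n<\lambda_{r+1}$.

## APPENDIX

### A. Reduction Theorem

Lemma 4.3 uses Shoshitaishvili's theorem [13]. Near an equilibrium, a smooth vector field is topologically equivalent to the product of its restriction to a center manifold and the system $\dot x=-x$, $\dot y=y$. The dimensions of $x$ and $y$ are the numbers of eigenvalues of the Jacobian with negative and positive real part. The case without $y$ appears in [1, Remark 3.2].

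### B. Proof of Lemma 4.2

The proof combines Łojasiewicz's length estimate with the Lyapunov–Perron method. Fix $\bar W\in\mathcal C$, and let $J_0=J(\bar W)$. For either choice of $\mathcal Y$, (2) is the negative gradient flow of $J|_{\mathcal Y}$.

By Lemma 4.1, the Hessian is nondegenerate transverse to $\mathcal C$. Near $\mathcal C$, therefore, $\|\nabla J\|$ is bounded below by a multiple of the distance to $\mathcal C$, and $|J-J_0|$ is bounded above by a multiple of its square. Hence $\|\nabla J\|^2\ge2\kappa|J-J_0|$ for some $\kappa>0$.

A nonconstant trajectory in $\mathcal S(\mathcal C)$ has $J>J_0$. While it is near $\mathcal C$, the function $\rho=\sqrt{J-J_0}$ satisfies

$$\dot\rho\le-\kappa\rho,\qquad\|\dot W\|\le-\sqrt{2/\kappa}\,\dot\rho.$$

If it starts sufficiently near $\bar W$, it thus stays near $\bar W$ and converges, with

$$\|W(t)-W(\infty)\|\le\sqrt{2/\kappa}\,\rho(0)e^{-\kappa t}. \tag{13}$$

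Choose analytic coordinates $p=(c,x,y)$ centered at $\bar W$ such that $\mathcal C=\{x=0,y=0\}$ and

$$\dot p=\operatorname{diag}(0,A_-,A_+)p+N(p),\qquad N(c,0,0)=0,\quad DN(0)=0,$$

with $A_-<0$ and $A_+>0$. Take $0<\epsilon\le\kappa$ smaller than the moduli of the eigenvalues of $A_-$. Consider the Banach space of continuous curves $\eta$ with norm $\sup_{t\ge0}e^{\epsilon t}\|\eta(t)\|$. For small $\eta$ in this space, $p(t)=(c,0,0)+\eta(t)$ is a solution with $x(0)=x_0$ exactly when

$$\begin{aligned}\eta_c(t)&=-\int_t^\infty N_c(p(s))\,ds,\\\eta_x(t)&=e^{A_-t}x_0+\int_0^te^{A_-(t-s)}N_x(p(s))\,ds,\\\eta_y(t)&=-\int_t^\infty e^{A_+(t-s)}N_y(p(s))\,ds.\end{aligned}$$

Since $N(c,0,0)=0$, we have $\|N(p(s))\|\le C\|\eta(s)\|$, also for small complex arguments. The right side is therefore an analytic map of $(c,x_0,\eta)$ into the Banach space. Its derivative in $\eta$ vanishes at the origin. The analytic implicit function theorem gives a unique small solution $\eta$, analytic in $(c,x_0)$.

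The initial values $p(0)$ form an analytic graph over the $(c,x)$-space, tangent to that space at the origin. By (13) and uniqueness, this graph coincides with $\mathcal S(\mathcal C)$ near $\bar W$. The Jacobian is symmetric, so the normal space at $\bar W$ is its unstable subspace. The derivatives of $p(t)$ in $(c,x_0)$ are bounded in $t$. This proves i) and ii) near $\mathcal C$.

Every point of $\mathcal S(\mathcal C)$ is carried into such a neighborhood by a time-$t$ map. This map is an analytic local diffeomorphism under which $\mathcal S(\mathcal C)$ is its own preimage. Hence i) and ii) hold everywhere.

For iii), note that $\mathcal E$ does not depend on $\lambda_n<\lambda_{r+1}$, and that $\kappa$ can be chosen locally uniformly in $\lambda_n$. Append the increment of $\lambda_n$ to the coordinate $c$, with zero time derivative. The same construction gives joint analyticity. This includes $\lambda_n=0$, because the vector field near $\mathcal E$ is analytic for parameter values of either sign. □
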